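\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Le}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Inst}{\mathfrak{S}(\mathbf{S},\boldsymbol{\gamma})}

\title{A Short Proof of the Lower Bounds for Finding Optimal Arms in Non-stochastic Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries are needed to find a best arm among $n$ arms when each query involves at most $k$ arms and the feedback is non-stochastic and subset-dependent. Brandt, Bengs, Haddenhorst and H\"ullermeier proved lower bounds of order $n/k$ for the generalized Condorcet winner and of order $\binom{n-1}{k-1}$ for the generalized Borda and Copeland winners. We give a one-page proof of their theorem under the same assumptions. The Condorcet bound follows by counting losers, and the other two follow together from a single chain of three inequalities. A short additional argument raises the Borda and Copeland bounds to the optimal order $\binom nk$.
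\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner gathers information about a finite set of alternatives, the \emph{arms}, by trying them out sequentially. One basic task is to name a best arm after few trials. In the \emph{non-stochastic} version of this task \citep{JT16}, the feedback obeys no probabilistic law, and one only knows that it converges.

\citet{BBHH22} extended this model to learners that try several arms at once, as happens when solvers are run in parallel or when a person compares products. The performance of an arm may then depend on its company, and there is more than one sensible meaning of ``best''. A generalized Condorcet winner beats its competitors in every subset, a generalized Borda winner has the best average performance, and a generalized Copeland winner comes first most often. Their main lower bound theorem (Theorem 3.1 there) gives a necessary budget for each of the three notions.

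The original proof treats the notions one after another. For the Condorcet winner, it covers the arms inductively by frequently queried sets. For the Borda winner, it determines the winner of a specific instance, uses two counting lemmas to find a suitable rival, and compares the scores of the two arms in a modified instance. The score computations are then repeated for the Copeland winner. Each part ends with an appeal to Yao's minimax principle.

\textbf{Our contribution.}
We give a simpler proof of all three bounds (Section~\ref{sec:lb}). The main point is that no search for a rival is necessary, because \emph{every} arm will do. Suppose that the learner has uncovered the rankings of $m$ sets, and scale the points awarded in each set so that first place earns $1$ and last place earns $0$. For all the learner knows, the arm it returns has at most $m$ points, while any one given rival has at least $\binom{n-1}{k-1}-m$. Hence $m\ge\frac12\binom{n-1}{k-1}$. This settles the Borda and Copeland cases at once, without the counting lemmas and without determining who actually wins. In the Condorcet case, a count of losers replaces the induction and improves the factor $\lceil n/k\rceil$ to $\lceil (n-1)/(k-1)\rceil$. No minimax principle or other external result is used.

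As a separate addition, we strengthen the Borda and Copeland bounds to order $\binom nk$. This removes the factor $n/k$ between the earlier bounds and the number of sets queried by the round-robin algorithm (Section~\ref{sec:alg}). The proofs are in the appendix, and the whole proof of the main theorem is Section~\ref{app:main}.

\textbf{Related Work.}
The closest work is \citet{BBHH22}, and we know of no other proof of their theorem. We keep three of their ideas: statistics that stay at a midpoint for a while, the family of sets queried beyond that time, and the promotion of one arm and demotion of another on the remaining sets. The last device is also the usual test for necessary winners under scoring rules \citep{KL05,XC11}. Counting losers is the classical lower bound argument for finding a maximum \citep[Section 5.3.3]{Knuth98}.

For $k=2$, finding a Copeland winner amounts to finding a vertex of maximum out-degree in a tournament, which takes quadratically many queries \citep{BRS97}. \citet{Dey16} and \citet{GMR18} prove such bounds with regular or almost regular tournaments. \citet{BNTV21} give a bound in terms of the winner's number of losses, and their deterministic argument also selects a rival by averaging. Our $\binom nk$ bound carries the strategy of \citet{GMR18} over to arbitrary $k$ and arbitrary points per rank. In the Copeland case, the balanced instances it requires can also be obtained from the description of hypertournament scores by \citet{ZYZ00}.

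\section{Problem Formulation}

We use the model of \citet{BBHH22}. The arms are $[n]=\{1,\dots,n\}$, and $2\le k<n$. The query sets form the family $\Q_{\le k}=\{Q\subseteq[n]: 2\le|Q|\le k\}$. We write $\Q_{=k}$ for those of size $k$ and $\Q_{=k}(i)$ for those of size $k$ that contain $i$. For every arm $i$,
\[
|\Q_{=k}(i)|=D\coloneqq\binom{n-1}{k-1}.
\]
An \emph{instance} $\s$ consists of a convergent real sequence $(s_{i|Q}(t))_{t\ge1}$ for each $Q\in\Q_{\le k}$ and $i\in Q$. The $t$-th query of $Q$ is answered with the statistics $(s_{i|Q}(t))_{i\in Q}$.

\paragraph{Best arm.}
Let $S_{i|Q}=\lim_{t\to\infty}s_{i|Q}(t)$, and let $S_{(1)|Q}\ge\dots\ge S_{(|Q|)|Q}$ be the limits within $Q$ in sorted order. An arm $i$ is
\begin{itemize}
\item a \emph{generalized Condorcet winner} (GCW) if $S_{i|Q}>S_{j|Q}$ for all query sets $Q\ni i$ and all $j\in Q\setminus\{i\}$;
\item a \emph{generalized Borda winner} (GBW) if it maximizes $\frac1D\sum_{Q\in\Q_{=k}(i)}S_{i|Q}$;
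\item a \emph{generalized Copeland winner} (GCopeW) if it maximizes $\frac1D\sum_{Q\in\Q_{=k}(i)}\mathbf 1\{S_{i|Q}=S_{(1)|Q}\}$.
\end{itemize}
Winners of the last two kinds always exist. There is at most one GCW, since any two arms form a query set.

\paragraph{Problem characteristics.}
Fix values $\mathbf S=(S_{i|Q})$ and rates $\boldsymbol\gamma=(\gamma_{i|Q})$, where each $\gamma_{i|Q}:\mathbb N\to[0,\infty)$ is non-increasing and tends to zero. Put $\gamma_{i|Q}^{-1}(\alpha)=\min\{t\ge1:\gamma_{i|Q}(t)\le\alpha\}$. An instance belongs to the class $\Inst$ if, within each $Q$, its limits are a permutation of $(S_{i|Q})_{i\in Q}$, and each $s_{i|Q}(t)$ is within $\gamma_{i|Q}(t)$ of its limit. We call $\mathbf S$ \emph{homogeneous} if all $Q\in\Q_{=k}$ have the same sorted values $S_{(1)}\ge\dots\ge S_{(k)}$.

\paragraph{Goal.}
An algorithm $\Alg$ makes queries adaptively and then returns an arm. It may know $\mathbf S$ and $\boldsymbol\gamma$ and may use a random seed. Its number of queries on $\s$ is $B(\Alg,\s)$. We say that $\Alg$ \emph{identifies} a winner of a given kind if it almost surely returns one on each instance in $\Inst$ that has one.

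\section{Lower Bounds}\label{sec:lb}

For $\mathbf S$ with $S_{(1)|Q}>S_{(2)|Q}$ for all $Q\in\Q_{\le k}$, define the positive integer
\[
B'\coloneqq\min_{Q\in\Q_{\le k},\,i\in Q}\gamma_{i|Q}^{-1}\left(\frac{S_{(1)|Q}-S_{(|Q|)|Q}}2\right).
\]

\begin{Thm}\label{thm:main}
Suppose that $S_{(1)|Q}>S_{(2)|Q}$ for all $Q\in\Q_{\le k}$. There is an instance $\s\in\Inst$ on which every algorithm $\Alg$ almost surely satisfies the following.
\begin{itemize}
\item[(i)] If $\Alg$ identifies a GCW, then
\[
B(\Alg,\s)\ge\left\lceil\frac{n-1}{k-1}\right\rceil B'\ge\left\lceil\frac nk\right\rceil B'.
\]
\item[(ii)] If $\mathbf S$ is homogeneous and $\Alg$ identifies a GBW, then $B(\Alg,\s)\ge\frac12\binom{n-1}{k-1}B'$.
\item[(iii)] If $\Alg$ identifies a GCopeW, then $B(\Alg,\s)\ge\frac12\binom{n-1}{k-1}B'$.
\end{itemize}
\end{Thm}

Taking expectations gives all three parts of Theorem 3.1 of \citet{BBHH22}. The proof is in Section~\ref{app:main}. On an instance whose scores are nearly tied, more is true (see Section~\ref{app:sharp}).

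\begin{Thm}\label{thm:sharp}
In each of the cases (ii) and (iii) of Theorem~\ref{thm:main}, there is an instance $\s\in\Inst$, independent of $\Alg$, on which almost surely
\[
B(\Alg,\s)\ge\max\left\{\frac15,\;1-\frac{2k}n\right\}\binom nk B'.
\]
\end{Thm}

\section{Algorithms}\label{sec:alg}

\subsection{Tightness of the Lower Bounds}

Consider rates that exceed all differences $S_{(1)|Q}-S_{(|Q|)|Q}$ before some common time and vanish from that time on. This time is then $B'$, and $B'$ queries of a set reveal its limits.

\paragraph{Winner stays.}
Start with any arm as the leader. Repeatedly query the leader together with $k-1$ new arms (possibly fewer at the end) $B'$ times, and make the best arm of this set the leader. The GCW becomes the leader when it is first queried and remains so. This takes $\lceil (n-1)/(k-1)\rceil B'$ queries, so Theorem~\ref{thm:main}\,(i) is attained exactly.

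\paragraph{Round robin.}
Querying each set of size $k$ exactly $B'$ times reveals all Borda and Copeland scores. For these rates, Theorem~\ref{thm:sharp} is therefore tight up to a factor of $5$, and up to a factor of $1+o(1)$ if $k=o(n)$.

\subsection{Theoretical Guarantees for General Rates}

For comparison, we recall the upper bound that \citet{BBHH22} obtain by \emph{combinatorial successive elimination} (CSE). It reduces the active arms to a single one in at most $R$ rounds. Round $r$ splits them into at most $P_r$ blocks, of which an incomplete one may be carried over unqueried. Every other block $Q$ is queried $b_r=\lfloor B/(RP_r)\rfloor$ times, where $B$ is the budget, and keeps the $f(|Q|)$ arms with the largest $s_{i|Q}(b_r)$. Here $1\le f(|Q|)<|Q|$. For each round in which the GCW lies in a queried block $Q_r$, put
\[
\Delta_r=S_{(1)|Q_r}-S_{(f(|Q_r|)+1)|Q_r},\qquad
t_r=\min\Big\{t\ge1:\max_{i\in Q_r}\gamma_{i|Q_r}(t)<\Delta_r/2\Big\}.
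\]

\begin{Thm}[after Theorem 4.1 of \citealp{BBHH22}]\label{thm:cse}
On an instance in $\Inst$ with a GCW, CSE returns the GCW if $B\ge R\max_r P_rt_r$.
\end{Thm}

Our $t_r$ differs from the inverse rate printed there in two respects: it waits for the slowest arm of the block instead of the fastest, and its strict inequality excludes ties. The proof in Section~\ref{app:cse} is the standard one, which goes back to \citet{JT16}, and we claim no novelty for it.

\section{Future Work}

Our proofs use that the algorithm errs with probability zero, as the original theorem assumes. It would be useful to have an equally short treatment of algorithms with a fixed error probability; for Copeland winners with $k=2$, see \citet{BNTV21}. Another direction is to replace the single time $B'$ by a quantity that reflects how the rates vary between query sets.

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
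\hline
$D$ & number of sets of size $k$ containing a given arm\\
$B'$ & number of queries after which a set shows its ranking\\
$\sigma$, $\s^\sigma$ & a profile of rankings and the associated instance\\
$\W$ & family of sets queried at least $B'$ times\\
$w_l$ & points awarded for rank $l$\\
$T_a(\sigma)$ & total points of arm $a$ under $\sigma$\\
\hline
\end{tabular}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A \emph{profile} $\sigma$ assigns to each $Q\in\Q_{\le k}$ a ranking, that is, a bijection $\sigma_Q:Q\to\{1,\dots,|Q|\}$. It defines the instance
\[
s^\sigma_{a|Q}(t)\coloneqq
\begin{cases}
\frac12\big(S_{(1)|Q}+S_{(|Q|)|Q}\big), & t<B',\\[2pt]
S_{(\sigma_Q(a))|Q}, & t\ge B'.
\end{cases}
\]
For $t<B'$, the distance to the limit is at most $\frac12(S_{(1)|Q}-S_{(|Q|)|Q})$, which is less than $\gamma_{a|Q}(t)$ by the definition of $B'$. Afterwards the distance is zero. Thus $\s^\sigma\in\Inst$.

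Since $S_{(1)|Q}>S_{(2)|Q}$, an arm is the GCW of $\s^\sigma$ exactly if it is ranked first wherever it occurs. In particular, ranking every set by index gives an instance with winners of all three kinds, which we take as $\s$. We prove each bound on \emph{every} instance $\s^\sigma$ that has a winner, where ``winner'' refers to the kind that $\Alg$ identifies.

There are finitely many profiles. So, for almost every seed, $\Alg$ stops with a correct answer on all instances $\s^\sigma$ that have a winner. Fix such a seed and such a profile $\sigma$. Let $i$ be the arm returned on $\s^\sigma$, and let $\W$ be the family of sets queried at least $B'$ times in this run. As
\[
B(\Alg,\s^\sigma)\ge|\W|\,B',
\]
it remains to bound $|\W|$ from below.

\begin{Le}\label{le:same}
If a profile $\sigma'$ agrees with $\sigma$ on $\W$ and $\s^{\sigma'}$ has a winner, then $i$ is a winner of $\s^{\sigma'}$.
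\end{Le}

\begin{proof}
Each answer in the run on $\s^\sigma$ either comes from a set in $\W$ or consists of midpoints. In both cases $\s^{\sigma'}$ gives the same answer. Hence $\Alg$ has the same run on $\s^{\sigma'}$, and its output $i$ is correct there by the choice of the seed.
\end{proof}

\subsection{Part (i): Lower Bound for GCW Identification}

\begin{proof}
Every arm $j\ne i$ is ranked below first place in some set of $\W$. Otherwise, moving $j$ to first place wherever it occurs outside $\W$ would make $j$ the unique GCW, contrary to Lemma~\ref{le:same}. Each set has at most $k-1$ places below the first, so
\[
n-1\le(k-1)\,|\W|.
\]
The claim follows because $|\W|$ is an integer and $\frac{n-1}{k-1}\ge\frac nk$.
\end{proof}

\subsection{Parts (ii) and (iii): Lower Bound for GBW and GCopeW Identification}

\begin{proof}
In each set of size $k$, award $w_l$ points for rank $l$, where
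\[
w_l=\frac{S_{(l)}-S_{(k)}}{S_{(1)}-S_{(k)}}\quad\text{in case (ii)},\qquad
w_l=\mathbf 1\{l=1\}\quad\text{in case (iii)}.
\]
In both cases $1=w_1\ge\dots\ge w_k=0$. Since every arm lies in $D$ such sets, the winners of $\s^\sigma$ are, for any profile $\sigma$, the arms $a$ with the largest total
\[
T_a(\sigma)\coloneqq\sum\nolimits_{Q\in\Q_{=k}(a)}w_{\sigma_Q(a)}.
\]
Take any arm $j\ne i$. Obtain $\sigma'$ from $\sigma$ by ranking $j$ first and $i$ last wherever they occur in $\Q_{=k}\setminus\W$. Then $j$ earns a full point in all but at most $|\W|$ of its $D$ sets, while $i$ earns nothing outside $\W$. By Lemma~\ref{le:same}, $i$ is still a winner, so
\begin{equation}\label{eq:chain}
D-|\W|\;\le\;T_j(\sigma')\;\le\;T_i(\sigma')\;\le\;|\W|.
\end{equation}
Hence $|\W|\ge D/2$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{Rem}
The proofs in \citet{BBHH22} end with the factor $D/4$, but pass through the finer factor $\frac{n-1}{n+k-2}D$. Their averaging step, which the theorem does not need, recovers this factor here too. Let $d_a=|\W\cap\Q_{=k}(a)|$. The argument for \eqref{eq:chain} gives $D-d_j\le d_i$ for each $j\ne i$, and summing over $j$ yields
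\[
(n-1)D\le(n-2)d_i+\sum\nolimits_{a\in[n]}d_a\le(n+k-2)\,|\W|.
\]
Moreover, parts (ii) and (iii) only re-rank sets of size $k$. By letting smaller sets show their limits from the start, one may restrict the minimum defining $B'$ to $\Q_{=k}$ in these two parts.
\end{Rem}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We keep the notation of Section~\ref{app:main} and first construct a nearly tied profile by an exchange argument.

\begin{Le}\label{le:balanced}
There is a profile $\sigma$ with $|T_a(\sigma)-T_b(\sigma)|\le1$ for all arms $a,b$.
\end{Le}

\begin{proof}
Choose $\sigma$ to minimize $\sum_cT_c^2$, and suppose that $T_a-T_b>1$. The transposition $\pi$ of $a$ and $b$ maps $\Q_{=k}(a)$ bijectively onto $\Q_{=k}(b)$. Hence some $Q\in\Q_{=k}(a)$ satisfies
\[
\delta\coloneqq w_{\sigma_Q(a)}-w_{\sigma_{\pi(Q)}(b)}\in(0,1].
\]
Simultaneously replace $\sigma_Q$ by $\sigma_{\pi(Q)}\circ\pi$ and $\sigma_{\pi(Q)}$ by $\sigma_Q\circ\pi$. If $b\in Q$, this just swaps the ranks of $a$ and $b$ in $Q$. If $b\notin Q$, then $a$ and $b$ take each other's ranks, and every other arm of $Q$ exchanges its ranks in $Q$ and $\pi(Q)$. In both cases $\delta$ points pass from $a$ to $b$, and all other totals are unchanged. The sum of squares therefore drops by $2\delta(T_a-T_b-\delta)>0$, a contradiction.
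\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\s=\s^\sigma$ with $\sigma$ from Lemma~\ref{le:balanced}, and fix a seed, $i$ and $\W$ as in Section~\ref{app:main}. Consider the sets in $\Q_{=k}\setminus\W$ that do not contain $i$. No two of them have the same last arm $j$. Indeed, moving $j$ to first place in both would add $2$ to $T_j$ and leave $T_i$ unchanged, so $j$ would overtake $i$, contrary to Lemma~\ref{le:same}. There are thus at most $n-1$ such sets. Exactly $D$ sets of size $k$ contain $i$, and $n-1\le D$ because $2\le k<n$. Consequently,
\[
\binom nk\le|\W|+D+(n-1)\le|\W|+2D.
\]
Substituting $D=\frac kn\binom nk$ gives $|\W|\ge(1-\frac{2k}n)\binom nk$. Substituting $D\le2|\W|$ from \eqref{eq:chain}, which holds for every profile, gives $|\W|\ge\frac15\binom nk$. Multiplying by $B'$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:cse}}\label{app:cse}

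\begin{proof}
Consider a round in which the GCW lies in a queried block $Q_r$. Since $b_r\ge t_r$, each statistic of this block is at distance less than $\Delta_r/2$ from its limit. At least $|Q_r|-f(|Q_r|)$ arms have limits that are $\Delta_r$ or more below that of the GCW, so their statistics are strictly smaller than its statistic. The GCW therefore survives every round and is returned.
\end{proof}

\end{document}
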